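# LINEAR CONVERGENCE IN ORACLE CALLS FOR WEAKLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For level-bounded $\rho$-weakly convex functions on $\mathbb R^N$, $\varepsilon$-subgradient descent is known to converge linearly under an error bound and the separation of isocost surfaces. That rate counts descent steps and ignores the work needed to find them. We give an instance of the same descent pattern whose rate is linear in the total number of oracle calls, null steps included. The method needs $\rho$ and a starting point interior to the domain, but no smoothness or piecewise structure. If $\ell$ is the error bound constant, the asymptotic factor per call for function values is at most $\exp(-1/(320N(1+\rho\ell)^2))$. When $\rho\ell$ exceeds an absolute constant and $N\ge(\rho\ell)^3$, we show that this exponent is optimal up to an absolute constant, even among randomized methods that receive one value and one subgradient per call. Rates in oracle calls under a Łojasiewicz inequality are also obtained.

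AMS subject classification: 65K10, 49J52, 90C26, 90C60

## 1. Motivation

In nonsmooth optimization, a descent direction has to be assembled from subgradients collected at several trial points. The speed of a method therefore depends both on the progress made by each descent step and on the number of trials behind it. For weakly convex functions, the first quantity is much better understood than the second.

Let $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous (lsc) and $\rho$-weakly convex ($\rho$-w.c.), meaning that $h+\frac\rho2\|\cdot\|^2$ is convex. Van Ackooij, Atenas and Sagastizábal [AAS24] study the enlargement

$$\partial^\rho_\varepsilon h(x)=\Big\{d:\ h(z)\ge h(x)+\langle d,z-x\rangle-\tfrac\rho2\|z-x\|^2-\varepsilon\ \text{ for all }z\Big\},$$

which equals the subdifferential $\partial h(x)$ for $\varepsilon=0$. Their descent pattern moves from $x$ to a point $x^+$ such that

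$$x^+=x-td,\qquad d\in\partial^\rho_\varepsilon h(x),\qquad h(x^+)+\tfrac\rho2\|x^+-x\|^2\le h(x)+m\big(\langle d,x^+-x\rangle-\varepsilon\big).\tag{1}$$

Here $m\in(0,1)$, and $t$ stays in a compact subset of $(0,\infty)$. Write $S$ for the set of critical points, and consider two assumptions.

- **(EB)** For each level $\bar h$ there are $\ell,\delta>0$ such that $\operatorname{dist}(z,S)\le\ell\|g\|$ whenever $h(z)\le\bar h$, $g\in\partial h(z)$ and $\|g\|\le\delta$.
- **(SEP)** There is $\delta'>0$ such that $h(z)=h(z')$ whenever $z,z'\in S$ and $\|z-z'\|\le\delta'$.

Their main convergence result [AAS24, Theorem 4.4], which builds on [Ate+23], gives linear convergence of (1) for level-bounded $h$ satisfying (EB) and (SEP). Xu, Li and Pong [XLP26] have since replaced these two assumptions by the Kurdyka–Łojasiewicz property. In all three works the rate for bundle methods refers to serious steps. The number of null steps between two serious steps is not controlled.

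The bounds we know that count every oracle call are either slower than linear or need more structure.

- For general Lipschitz weakly convex functions, the bundle methods of [LMZ23; LZ25] have complexity polynomial in the inverse accuracy. This is unavoidable for dimension-free stationarity bounds [LP26]. The linear rate in [LZ25] assumes smoothness.
- Davis and Jiang [DJ22] reach accuracy $\epsilon$ locally in $O(\log^3(1/\epsilon))$ calls, given quadratic growth and an active manifold.
- Linear rates for convex piecewise smooth functions with quadratic growth are proved in [ZS25; LZ26]. Their constants depend on the number of pieces.
- For convex functions in fixed dimension, the center-of-gravity method [Lev65; New65] converges linearly. Applying it afresh to each proximal subproblem of a weakly convex function costs $O(N\log(1/\epsilon))$ calls per step, and so gives only $O(\log^2(1/\epsilon))$ overall. Logarithmic factors per descent step also appear in the cutting-plane method of [Dav+22].

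We show that the assumptions of [AAS24, Theorem 4.4] already allow a linear rate in oracle calls. Given $\rho$ and a starting point interior to $\operatorname{dom}h$, we build a method whose serious steps satisfy (1), with $3\rho/2$ in place of $\rho$. Its iterate $x_k$, available after $k+1$ calls, converges to a critical point $\bar x$ with

$$\limsup_{k\to\infty}\big(h(x_k)-h(\bar x)\big)^{1/k}\le\exp\Big(-\frac1{320\,N(1+\rho\ell)^2}\Big).\tag{2}$$

No Lipschitz constant enters this factor, and the method does not use $\ell$. We also prove that the product $N(1+\rho\ell)^2$ cannot be reduced by more than a constant factor when $\rho\ell$ is large and $N\ge(\rho\ell)^3$. The pattern (1) places no limit on the cost of a step, so (2) is a statement about one particular implementation of it.

The paper proceeds as follows. Section 2 presents the method and shows that a serious step costs $O(N)$ calls in an amortized sense. Section 3 derives (2), together with rates under a Łojasiewicz inequality. Section 4 contains the lower bound.

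## 2. A center-of-gravity instance of the descent pattern

Throughout Sections 2 and 3, $h$ is proper, lsc and $\rho$-w.c. with $\rho>0$, and $x_0\in\operatorname{int}\operatorname{dom}h$. We write $\mathbb B(x,r)$ for a closed Euclidean ball.

### 2.1. The oracle and the algorithm.

At a point $y\in\operatorname{int}\operatorname{dom}h$, the oracle returns $h(y)$ and some $g\in\partial h(y)$. These define the cut

$$c_y(z)=h(y)+\langle g,z-y\rangle-\tfrac\rho2\|z-y\|^2 .$$

At any other $y$, it returns a closed halfspace that contains the convex set $\operatorname{dom}h$ and has $y$ on its boundary. In that case $c_y$ is the indicator function of the halfspace. In both cases $c_y\le h$, and $c_y+\frac\rho2\|\cdot\|^2$ is lsc and convex.

**Algorithm 1.** Call the oracle at $y_0=x_0$. For $k=0,1,\dots$:

1. Set
$$M_k=\max_{0\le i\le k}c_{y_i}+\rho\|\cdot-x_k\|^2,\qquad G_k=h(x_k)-\min M_k.$$
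Stop if $G_k=0$.
2. Call the oracle at the center of gravity $y_{k+1}$ of
$$K_k=\{z:\ M_k(z)\le h(x_k)-G_k/2\}.$$
3. If $y_{k+1}\in\operatorname{int}\operatorname{dom}h$ and
$$h(y_{k+1})+\rho\|y_{k+1}-x_k\|^2\le h(x_k)-G_k/2,\tag{3}$$
set $x_{k+1}=y_{k+1}$ (*serious step*). Otherwise set $x_{k+1}=x_k$ (*null step*).

The ingredients are classical. The convexified model is the one used in nonconvex bundle methods [HS10], the level rule comes from [LNN95], and the query point comes from [Lev65; New65]. Centers of intersections of balls are also used in [BL16]. What needs proof is that the information in the model survives the moves of $x_k$.

The model $M_k$ is $\rho$-strongly convex and lies below $h+\rho\|\cdot-x_k\|^2$. If $p_k$ is its minimizer, then for all $z$

$$h(z)+\rho\|z-x_k\|^2\ \ge\ M_k(z)\ \ge\ h(x_k)-G_k+\tfrac\rho2\|z-p_k\|^2.\tag{4}$$

In particular $G_k\ge0$ and $0\in\partial^{2\rho}_{G_k}h(x_k)$. Thus $G_k$ is a computable criticality certificate.

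If $G_k=0$, then $x_k$ is critical, and we regard all later steps as null steps with zero gap. If $G_k>0$, then $K_k$ is compact and convex with nonempty interior, since $M_k$ is continuous on a polyhedron containing $\operatorname{dom}h$.

Two facts about volumes will be used.

- *Grünbaum's inequality* [Grü60]. A halfspace whose boundary contains the center of gravity of a convex body holds at most a fraction $1-1/e<2/3$ of its volume.
- *Scaling.* Let $V_k(a)=\operatorname{vol}\{M_k\le\min M_k+a\}$, so that $\operatorname{vol}K_k=V_k(G_k/2)$. By convexity, a homothety centered at $p_k$ gives
$$V_k(b)\le(b/a)^NV_k(a)\qquad\text{for }0<a\le b.\tag{5}$$

### 2.2. Properties of serious and null steps.

**Proposition 2.1** (Serious steps). *Suppose step $k$ is serious. Write $x=x_k$, $x^+=x_{k+1}$ and $G=G_k$.*

*(i) The step satisfies (1) with $3\rho/2$ in place of $\rho$, and with $t=2/\rho$, $\varepsilon=3G/2$, $m=1/3$.*

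*(ii) $\rho\|x^+-x\|^2\le(1+\sqrt2)^2G$ and $h(x)-h(x^+)\le7G$.*

*(iii) $G_{k+1}\le20G$ and $\operatorname{vol}K_{k+1}\le80^N\operatorname{vol}K_k$.*

*Proof.* Let $p=p_k$. Taking $z=x$ and $z=x^+$ in (4), and using (3), gives

$$\rho\|x-p\|^2\le2G,\qquad\rho\|x^+-p\|^2\le G.\tag{6}$$

Set $d=\frac\rho2(x-x^+)$. For every $z$,

$$\tfrac\rho2\|z-p\|^2\ge\tfrac\rho4\|z-x^+\|^2-\tfrac G2\ge\tfrac\rho4\|z-x\|^2+\langle d,z-x\rangle-\tfrac G2 .$$

Inserting this in (4) shows that $d\in\partial^{3\rho/2}_{3G/2}h(x)$. By (3),

$$h(x^+)+\tfrac{3\rho}4\|x^+-x\|^2\le h(x)-\tfrac\rho4\|x^+-x\|^2-\tfrac G2\le h(x)+\tfrac13\big(\langle d,x^+-x\rangle-\tfrac{3G}2\big).$$

This proves (i).

The first bound in (ii) follows from (6). For the second, (4) gives $h(x)-h(x^+)\le G+\rho\|x^+-x\|^2\le 7G$.

For (iii), let $U=M_k-\min M_k$, so that $U(z)\ge\frac\rho2\|z-p\|^2$. Young's inequality and (6) give

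$$\begin{aligned}\rho\|z-x^+\|^2-\rho\|z-x\|^2&=2\rho\langle z-p,x-x^+\rangle+\rho\|x^+-p\|^2-\rho\|x-p\|^2\\&\ge-\tfrac\rho4\|z-p\|^2-4\rho\|x-x^+\|^2-2G.\end{aligned}$$

All old cuts remain in $M_{k+1}$. Moreover, (3) reads $h(x^+)\le\min M_k+G/2-\rho\|x-x^+\|^2$. Therefore

$$M_{k+1}(z)-h(x^+)\ \ge\ \tfrac12U(z)-3\rho\|x-x^+\|^2-\tfrac52G\ \ge\ \tfrac12U(z)-20G,$$

where the last step uses $3(1+\sqrt2)^2+5/2<20$. It follows that $G_{k+1}\le20G$ and $K_{k+1}\subset\{U\le40G\}$. The volume bound follows from (5). ∎

A null step may raise the level that defines $K_k$, so the volume alone need not decrease. We use instead the potential

$$\Phi_k=G_k^{2N}\operatorname{vol}K_k .$$

**Proposition 2.2** (Null steps). *If step $k$ is null and $G_{k+1}>0$, then $G_{k+1}\le G_k$ and $\Phi_{k+1}\le\frac23\Phi_k$.*

*Proof.* Since $M_{k+1}\ge M_k$, the ratio $u=G_k/G_{k+1}$ is at least $1$. We must show that $\operatorname{vol}K_{k+1}\le\frac23u^{2N}\operatorname{vol}K_k$.

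Suppose $u\ge3/2$. Then $K_{k+1}\subset\{M_k\le h(x_k)-G_{k+1}/2\}$, and (5) gives

$$\operatorname{vol}K_{k+1}\le(2-1/u)^N\operatorname{vol}K_k\le u^N\operatorname{vol}K_k\le\tfrac23u^{2N}\operatorname{vol}K_k .$$

Suppose $u<3/2$. The convex set $K'=\{M_{k+1}\le h(x_k)-G_k/2\}\subset K_k$ lies in a halfspace whose boundary contains $y_{k+1}$. Indeed, either the oracle returned such a halfspace, or the failure of (3) gives $y_{k+1}\notin K'$. Grünbaum's inequality yields

$$V_{k+1}(G_{k+1}-G_k/2)=\operatorname{vol}K'\le\tfrac23\operatorname{vol}K_k.$$

By (5), $\operatorname{vol}K_{k+1}\le\frac23(2-u)^{-N}\operatorname{vol}K_k$. Finally, $(2-u)^{-1}\le u^2$, because $u^2(2-u)-1=(u-1)(1+u-u^2)\ge0$ on $[1,3/2]$. ∎

### 2.3. Counting the oracle calls.

Let $n_k$ be the number of serious steps among steps $0,\dots,k-1$. Assume $G_0>0$. The set $K_0$ is a ball of radius $r_0=\sqrt{G_0/\rho}$. Since $h$ is continuous at $x_0$, there is $r\in(0,r_0]$ such that $h\le h(x_0)+G_0$ on $\mathbb B(x_0,r)$. Put

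$$\Gamma=3G_0\,r_0/r .$$

If $h$ is $L$-Lipschitz, then $G_0\le L^2/(2\rho)$, and the choice $r=G_0/L$ gives $\Gamma\le3L^2/\rho$.

**Theorem 2.3** (Amortized cost of a serious step). *For every $k\ge0$,*

$$G_k\le\Gamma\exp\Big(5n_k-\frac k{8N}\Big).\tag{7}$$

*Proof.* Assume $G_k>0$, and write $n=n_k$ and $\bar G=20^nG_0$. By Propositions 2.1(iii) and 2.2,

$$\Phi_k\le32000^{Nn}(2/3)^{k-n}\Phi_0 .\tag{8}$$

The same propositions show that $G_k\le\bar G$, and that the gap at the $i$-th serious step is at most $20^{i-1}G_0$. Summing the geometric series that come from Proposition 2.1(ii), we get

$$h(x_0)-h(x_k)\le\bar G,\qquad\rho\|x_k-x_0\|^2\le\bar G .$$

Hence, for $z\in\mathbb B(x_0,r)$,

$$M_k(z)-\min M_k\le h(z)-h(x_k)+\rho\|z-x_k\|^2+G_k\le2\bar G+4\bar G+\bar G=7\bar G .$$

By (5), $\operatorname{vol}K_k\ge(G_k/(14\bar G))^N\operatorname{vol}\mathbb B(x_0,r)$. Combining this with (8) and taking $N$-th roots gives

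$$\Big(\frac{G_k}{G_0}\Big)^3\le14\,\frac{r_0}r\,640000^{\,n}\Big(\frac23\Big)^{(k-n)/N}\le14\,\frac{r_0}r\,960000^{\,n}\Big(\frac23\Big)^{k/N}.$$

Since $960000<e^{15}$ and $\log(3/2)>3/8$, taking cube roots gives (7). ∎

Equivalently, $k\le40Nn_k+8N\log(\Gamma/G_k)$. The logarithm of the accuracy is paid once for the whole run, and each serious step adds only $40N$ calls.

The proofs use only that $y_{k+1}\in K_k$ and that each halfspace bounded by a hyperplane through $y_{k+1}$ holds at most $2/3$ of $K_k$. Sufficiently accurate approximate centers, such as those in [BV04], may therefore be used.

## 3. Convergence rates in oracle calls

We say that $h$ satisfies the *Łojasiewicz inequality* at a critical point $\bar x$, with exponent $\theta\in[1/2,1)$ and constant $a>0$, if there is $\eta>0$ such that

$$h(z)-h(\bar x)\le a\|g\|^{1/\theta}\qquad\text{whenever }\ \|z-\bar x\|\le\eta,\ \ g\in\partial h(z),\ \ \|g\|\le\eta.\tag{9}$$

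The usual definition restricts $h(z)$ to be close to $h(\bar x)$. That restriction holds automatically for small $\eta$, since weak convexity gives

$$h(z)-h(z')\le\|g\|\,\|z-z'\|+\tfrac\rho2\|z-z'\|^2\qquad\text{for all }z'\text{ and }g\in\partial h(z).\tag{10}$$

### 3.1. Rates under a Łojasiewicz inequality.

The finite-length part of the next proof follows the standard argument of [AB09]. The passage from serious steps to oracle calls rests on (7).

**Theorem 3.1** (Convergence with null steps counted). *Suppose the sequence $\{x_k\}$ of Algorithm 1 has a cluster point $\bar x$. Then $\bar x$ is critical, $G_k\to0$, and $\varphi_k:=h(x_k)-h(\bar x)$ decreases to $0$.*

*If (9) holds at $\bar x$, then $\{x_k\}$ has finite length and $\|x_k-\bar x\|=O(\varphi_k^{1-\theta})$. Moreover:*

*(i) If $\theta=1/2$ and $\kappa=3+8\rho a$, then both $\varphi_k$ and $G_k$ are*
$$O\Big(\exp\Big(-\frac{k}{8N(10\kappa+1)}\Big)\Big).$$

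*(ii) If $\theta>1/2$, then $\varphi_k=O(k^{-1/(2\theta-1)})$.*

*Proof. Criticality.* The values $h(x_k)$ decrease to a limit $\tilde h$, and $\tilde h\ge h(\bar x)>-\infty$ by lower semicontinuity. If there are finitely many serious steps, (7) gives $G_k\to0$. Otherwise, (3) shows that the gaps at serious steps are summable. Since $G_k$ is at most $20$ times the gap at the latest serious step, again $G_k\to0$.

Passing to the limit in (4) along a subsequence gives $h(z)+\rho\|z-\bar x\|^2\ge\tilde h$ for all $z$. Hence $h(\bar x)=\tilde h$ and $0\in\partial h(\bar x)$.

*Comparing the gap with the error.* Let $z_k$ minimize the $\rho$-strongly convex function $h+\rho\|\cdot-x_k\|^2$. Then $g_k=2\rho(x_k-z_k)\in\partial h(z_k)$. Strong convexity and (4) give

$$\tfrac\rho2\|x_k-z_k\|^2\le h(x_k)-h(z_k)-\rho\|x_k-z_k\|^2\le G_k .$$

Therefore

$$\|g_k\|^2\le8\rho G_k,\qquad h(x_k)-h(z_k)\le3G_k.\tag{11}$$

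If $k$ is large and $\|x_k-\bar x\|\le\eta/2$, then (9) applies to $(z_k,g_k)$. It gives $\varphi_k\le3G_k+a(8\rho G_k)^{1/(2\theta)}$, and so

$$\varphi_k^{2\theta}\le\kappa G_k.\tag{12}$$

Here $\kappa=3+8\rho a$ if $\theta=1/2$, and $\kappa$ is some constant otherwise.

*Finite length.* Suppose such a step $k$ is serious, and let $\Delta=\varphi_k-\varphi_{k+1}>0$. By (3) and (12),

$$\Delta\ge\frac{G_k}2\ge\frac{\varphi_k^{2\theta}}{2\kappa}.\tag{13}$$

Using (3) again, and the concavity of $s\mapsto s^{1-\theta}$,

$$\|x_{k+1}-x_k\|\le\sqrt{\frac\Delta\rho}\le\sqrt{\frac{2\kappa}\rho}\,\frac{\Delta}{\varphi_k^\theta}\le C_\theta\big(\varphi_k^{1-\theta}-\varphi_{k+1}^{1-\theta}\big),\qquad C_\theta=\frac{\sqrt{2\kappa/\rho}}{1-\theta}.$$

The inequality between the two outer terms holds trivially at null steps. Choose a large $k_0$ with $\|x_{k_0}-\bar x\|+C_\theta\varphi_{k_0}^{1-\theta}\le\eta/2$. By induction, $\|x_k-\bar x\|\le\eta/2$ for all $k\ge k_0$. The length is thus finite, and $\|x_k-\bar x\|\le C_\theta\varphi_k^{1-\theta}$ for $k\ge k_0$.

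*Item (i).* By (13), $\varphi_k=O(e^{-n_k/(2\kappa)})$. If $j$ is the latest serious step before $k$, then $n_j=n_k-1$ and $G_k\le20G_j\le40\varphi_j$. So $G_k=O(e^{-n_k/(2\kappa)})$ as well. Raise this bound to the power $10\kappa$ and multiply by (7). The terms in $n_k$ cancel, which leaves

$$G_k^{10\kappa+1}=O(e^{-k/(8N)}).$$

The bound for $\varphi_k$ follows from (12).

*Item (ii).* We may assume $\varphi_k>0$ for all $k$. By (13), each serious step after $k_0$ increases $\varphi_k^{1-2\theta}$ by at least $(2\theta-1)/(2\kappa)$. Hence $\varphi_k=O((1+n_k)^{-1/(2\theta-1)})$. This gives the claim for those $k$ with $n_k\ge k/(80N)$. For the other $k\ge k_0$, (7) and (12) give $\varphi_k^{2\theta}\le\kappa\Gamma e^{-k/(16N)}$. ∎

### 3.2. The linear rate under the error bound.

We now return to the assumptions of [AAS24, Theorem 4.4]. It is known that they imply (9) with $\theta=1/2$; see [LP18, Theorem 4.1]. We repeat the short argument to keep track of the constant.

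**Theorem 3.2** (Linear convergence in oracle calls). *Let $h$ be proper, lsc, $\rho$-w.c. and level-bounded, and let $x_0\in\operatorname{int}\operatorname{dom}h$. Assume (EB) and (SEP), and let $\ell$ be the constant in (EB) for some level $\bar h>h(x_0)$. Then Algorithm 1 converges to a critical point $\bar x$, and*

$$G_k+\big(h(x_k)-h(\bar x)\big)+\|x_k-\bar x\|^2=O\Big(\exp\Big(-\frac k{320\,N(1+\rho\ell)^2}\Big)\Big).$$

*Proof.* Level-boundedness provides a cluster point $\bar x$, which is critical by Theorem 3.1. Let $z$ be close to $\bar x$, and let $g\in\partial h(z)$ be small. By (10), $h(z)\le\bar h$, so (EB) applies.

The set $S$ is closed. A point $z'\in S$ nearest to $z$ satisfies $\|z'-\bar x\|\le2\|z-\bar x\|$, so $h(z')=h(\bar x)$ by (SEP). Now (10) and (EB) give (9) with $\theta=1/2$ and $a=\ell+\rho\ell^2/2$.

For this value, $\kappa=4(1+\rho\ell)^2-1$ and $8(10\kappa+1)\le320(1+\rho\ell)^2$. Theorem 3.1(i) completes the proof. ∎

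When the Łojasiewicz inequality is global, all constants are explicit.

**Corollary 3.3.** *Suppose $\inf h>-\infty$ and $h(z)-\inf h\le a\|g\|^2$ for all $z$ and all $g\in\partial h(z)$. Let $\kappa=3+8\rho a$ and $\epsilon>0$. If $h(x_k)-\inf h>\epsilon$, then*

$$k<80N\kappa\log\frac{h(x_0)-\inf h}\epsilon+8N\log\frac{\kappa\Gamma}\epsilon .$$

*Proof.* Put $\varphi_k=h(x_k)-\inf h$. By (11), the estimate (12) holds for every $k$, and (13) holds at every serious step, with $\theta=1/2$. Thus $\epsilon<\varphi_0e^{-n_k/(2\kappa)}$ and $\epsilon<\kappa\Gamma e^{5n_k-k/(8N)}$. Eliminating $n_k$ gives the bound. ∎

## 4. Optimality of the rate

In this section an *instance* is a finite-valued function together with an oracle that returns its value and one subgradient. An *algorithm* chooses each query $y_k$ as a measurable function of the earlier answers and of a random seed independent of the instance. Any points it wishes to output can be added to its queries, which at most doubles the number of calls.

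**Theorem 4.1** (Lower bound in fixed dimension). *There are absolute constants $C_0,C_1>0$ with the following property. Let $\rho,\ell>0$ satisfy $\rho\ell\ge C_0$, and let $N\ge(\rho\ell)^3$. Then there is a probability distribution on instances $h:\mathbb R^N\to\mathbb R$ such that:*

*(i) Each $h$ is $\rho$-w.c. and level-bounded, has a unique critical point $x^*$, and satisfies*
$$\|x-x^*\|\le\ell\|g\|\qquad\text{for all }x\text{ and all }g\in\partial h(x).$$
*In particular, (EB) and (SEP) hold.*

*(ii) For every algorithm, almost surely,*
$$\liminf_{k\to\infty}\Big(\min\big\{h(y_k)-h(x^*),\ \|y_k-x^*\|^2\big\}\Big)^{1/k}\ge\exp\Big(-\frac{C_1}{N(\rho\ell)^2}\Big).$$

The construction draws on three known devices. The first is a chain of randomly rotated directions that must be discovered in order [WS17; Car+20]. The second is the geometric decay of the links, used in [YFL23] for smooth Polyak–Łojasiewicz functions in a dimension that grows with the accuracy. The third is the hiding of a sign vector in a maximum [NY83; BGP17].

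Two further steps are needed here. We repeat the chain at all scales within a fixed dimension. We also protect each link by its own sign vector, so that the costs of the two obstacles multiply, without creating critical points.

Below, $c$ and $C$ denote positive absolute constants. The parameter $T$ is larger than a suitable absolute constant, and $N\ge T^{3/2}$. Split

$$x=(w,s)\in\mathbb R^P\times\mathbb R^D,\qquad P=\lfloor N/2\rfloor,\quad D=N-P,$$

and put

$$J=\lceil T(\log T)/8\rceil,\qquad\delta_j=e^{-(j-1)/T}\ \ (1\le j\le J),\qquad\lambda=T^{-2}.$$

Then $J\le D/2$, $\ \delta_J\ge T^{-1/8}$, and $\sum_{i\ge j}\delta_i^2\le T\delta_j^2$.

### 4.1. A smooth chain.

Fix, once and for all, three $C^\infty$ functions on $\mathbb R$.

- The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- The function $\psi\ge0$ has support in $(-8,8)$, with $\psi'\ge0$ on $(-\infty,2]$ and $\psi'\ge3$ on $[-1,2]$. Put $A=\max\psi$ and $\beta=12+\max|\psi'|$.
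- The function $\xi$ is convex, vanishes on $(-\infty,1]$, and has $\xi'=\beta$ on $[2,\infty)$.

Let $u_1,\dots,u_J\in\mathbb R^D$ be orthonormal, and let $R\ge\sqrt T$ be a radius to be fixed shortly. For $v\in\mathbb R^D$, define $b_j(v)=\langle u_j,v\rangle/\delta_j$ and

$$E_j(v)=\delta_j^{-2}\Big[\sum_{i<j}\delta_i^2\,(11-b_i(v))_+^2+(\|v\|-R)_+^2\Big],$$

$$\pi_j=\chi(2E_j)\,\psi(b_j),\qquad\omega_j=\chi(E_j)\,\chi(|b_j|-7),\qquad\Omega_j=\{E_j\le2,\ |b_j|\le9\}.$$

Both $\pi_j$ and $\omega_j$ are supported in the closed set $\Omega_j$. On $\Omega_j$ we have

$$\|v\|\le R+2,\qquad b_i\ge11-\sqrt2>9\quad\text{for }i<j.\tag{14}$$

The sets $\Omega_j$ are therefore pairwise disjoint.

The function $\delta_j^2E_j$ is a sum of two squared distances to convex sets. So $\nabla E_j$ is $4\delta_j^{-2}$-Lipschitz, and $\|\nabla E_j\|\le C\sqrt{E_j}/\delta_j$. It follows that the gradients of $\delta_j^2\pi_j$ and $\delta_j^2\omega_j$ are $C$-Lipschitz and bounded by $C\delta_j$.

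Now set

$$W(v)=\chi\Big(\frac{\|v\|}R\Big)\sum_j\delta_j^2\,\xi(b_j(v))+\sum_j\delta_j^2\,\pi_j(v),\qquad F=\tfrac12\|\cdot\|^2-W,\qquad v^*=\beta\sum_j\delta_ju_j .$$

The sum $\sum_j\delta_j^2\xi(b_j)$ is at most $\beta\sqrt T\|v\|$. Its gradient has norm at most $\beta\sqrt T$, and its Hessian has norm at most $C$. Hence $W$ is supported in $\mathbb B(0,2R)$, $\nabla W$ is $C$-Lipschitz, and $\|\nabla W\|\le C_2\sqrt T$. These constants do not depend on $R\ge\sqrt T$.

Fix $R=\max\{2C_2,4\beta\}\sqrt T$. Then $0\le W\le CT$ and $\|v^*\|\le\beta\sqrt T\le R/4$.

**Lemma 4.2.** *(i) On $\mathbb B(v^*,\delta_J)$, every $b_j$ is at least $11$, and $F-\frac12\|\cdot-v^*\|^2$ is constant. In particular, this ball meets no $\Omega_j$.*

*(ii) $\|v-v^*\|\le C\sqrt T\,\|\nabla F(v)\|$ for all $v$.*

*Proof.* If $\|v\|<R$, then

$$\nabla F(v)=v-v^*+\sum_i\delta_i\big(\beta-\xi'(b_i)\big)u_i-\sum_i\delta_i^2\nabla\pi_i(v).\tag{15}$$

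The terms of index $i$ vanish when $b_i\ge11$. On $\mathbb B(v^*,\delta_J)$ we have $\|v\|<R$ and $b_i\ge\beta-1\ge11$. This proves (i).

For (ii), suppose first that $\|v\|\ge R$. Then $\|\nabla F(v)\|\ge\|v\|/2\ge\|v-v^*\|/4$.

Now let $\|v\|<R$. If all $b_i\ge11$, then $\nabla F(v)=v-v^*$. Otherwise let $j$ be the first index with $b_j<11$. We examine the derivative of each $\pi_i$ along $u_j$.

- For $i<j$, the function $\pi_i$ vanishes near $v$.
- Since $E_j(v)=0$, we have $\pi_j=\psi(b_j)$ near $v$.
- For $i>j$, the derivative of $E_i$ along $u_j$ is nonpositive, so that of $\pi_i$ is nonnegative.

Consequently,

$$\langle\nabla F(v),u_j\rangle\le\delta_j\big(b_j-\xi'(b_j)-\psi'(b_j)\big)\le-\delta_j .$$

The last inequality is checked separately on $(-\infty,-1]$, $[-1,2]$ and $[2,11)$. Thus $\|\nabla F(v)\|\ge\delta_j$.

Only indices $i\ge j$ contribute to (15), and at most one $\nabla\pi_i(v)$ is nonzero. Hence

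$$\|v-v^*\|\le\|\nabla F(v)\|+\beta\sqrt T\delta_j+C\delta_j\le C\sqrt T\,\|\nabla F(v)\|.\qquad∎$$

### 4.2. Repeating the chain at all scales.

For each $q=0,1,\dots$ take an orthonormal frame $(u_{q,j})_{j\le J}$. We attach the subscript $q$ to the corresponding objects of §4.1. Define

$$s_0=0,\qquad s_{q+1}=s_q+\lambda^qv_q^*,\qquad v_q(s)=\lambda^{-q}(s-s_q),\qquad\mathcal B_q=\mathbb B(s_q,4R\lambda^q),$$

$$f(s)=\tfrac12\|s\|^2-\sum_{q\ge0}\lambda^{2q}W_q(v_q(s)).$$

For large $T$ we have $4R\lambda\le\delta_J/2$, and so

$$\mathcal B_{q+1}\subset\{s:\|v_q(s)-v_q^*\|\le\delta_J/2\}\subset\mathcal B_q.\tag{16}$$

These balls shrink to a point $s^*$, and $\|s^*-s_q\|\le R\lambda^q$.

Write $\Omega_{q,j}$ for the set of $s$ such that $v_q(s)$ lies in the $j$-th set $\Omega_j$ of scale $q$. By (14), (16) and Lemma 4.2(i), $\Omega_{q,j}\subset\mathcal B_q\setminus\mathcal B_{q+1}$. Hence all the sets $\Omega_{q,j}$ are pairwise disjoint. The same facts give

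$$\|s-s^*\|\ge\lambda^q\delta_J/2\qquad\text{for }s\in\Omega_{q,j}.\tag{17}$$

**Lemma 4.3.** *The gradient $\nabla f$ is $C$-Lipschitz, and $\|s-s^*\|\le C\sqrt T\,\|\nabla f(s)\|$ for all $s$.*

*Proof.* Let $f_q$ be the partial sum that includes scales $0,\dots,q$. We have $f_0=F_0$. By induction, Lemma 4.2(i) and (16) show that

$$f_q=\lambda^{2q}F_q\circ v_q+\text{constant}\qquad\text{on a neighborhood of }\mathcal B_q.$$

Also, $f_{q+1}=f_q$ outside $\mathcal B_{q+1}$. So each $\nabla f_q$ is $C$-Lipschitz. Since $f_q\to f$ and $\nabla f_q\to\nabla f$ uniformly, the same holds for $\nabla f$.

Given $s\ne s^*$, let $q\ge0$ be the least index with $s\notin\mathcal B_{q+1}$. Then $\nabla f(s)=\lambda^q\nabla F_q(v_q(s))$, and Lemma 4.2(ii) gives $\|s-s_{q+1}\|\le C\sqrt T\|\nabla f(s)\|$. Finally, $\|s^*-s_{q+1}\|\le R\lambda^{q+1}\le\|s-s_{q+1}\|$. ∎

### 4.3. Protecting each link by a sign vector.

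For $\zeta\in\mathbb R^P$ and $\sigma\in\{-1,1\}^P$, let

$$\Theta(\zeta)=(\|\zeta\|_\infty-2)_+,\qquad L_\sigma(\zeta)=\|\zeta-\sigma\|_\infty-\Theta(\zeta).$$

Since $|\,\|\zeta-\sigma\|_\infty-\|\zeta\|_\infty|\le1$, we have

$$0\le L_\sigma\le3,\qquad L_\sigma(\sigma)=0,\qquad L_\sigma(\zeta)\ge1\ \text{ if }\sigma_i\zeta_i\le0\text{ for some }i.\tag{18}$$

Take sign vectors $\sigma_{q,j}\in\{-1,1\}^P$, and put $\zeta_q(w)=T^2\sqrt P\,\lambda^{-q}w$. Define

$$\Psi(w)=\tfrac12\|w\|^2+2A\sum_{q\ge0}\lambda^{2q}\Theta(\zeta_q(w)),$$

$$Q_{q,j}(w,s)=\lambda^{2q}\delta_j^2\Big[\pi_{q,j}(v_q(s))+A\big(2L_{\sigma_{q,j}}(\zeta_q(w))-7+6\,\omega_{q,j}(v_q(s))\big)\Big].$$

The series converges, so $\Psi$ is finite and convex. The hard function is

$$h(w,s)=\Psi(w)+f(s)+\max\Big\{0,\ \sup_{q,j}Q_{q,j}(w,s)\Big\}.\tag{19}$$

By (18), $Q_{q,j}<0$ when $s\notin\Omega_{q,j}$. So at most one $Q_{q,j}$ is positive at any point. Also, $Q_{q,j}\le0$ when $\zeta_q(w)=\sigma_{q,j}$.

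When $Q_{q,j}$ is positive, it cancels the term $-\lambda^{2q}\delta_j^2\pi_{q,j}$ of $f$. This is the term that would disclose the next direction $u_{q,j}$.

**Proposition 4.4.** *The function (19) is level-bounded and $\rho_0$-w.c. for an absolute constant $\rho_0$. Its only critical point is $x^*=(0,s^*)$, and*

$$\|x-x^*\|\le C_3\sqrt T\,\|g\|\qquad\text{for all }x\text{ and all }g\in\partial h(x),$$

*where $C_3$ is an absolute constant.*

*Proof.* Level-boundedness follows from $h(x)\ge\frac12\|x\|^2-CT$.

The function $h$ is the supremum of the pieces $\Psi+f$ and $\Psi+f+Q_{q,j}$. Each piece is a convex function of $w$ plus a function of $s$ with $C$-Lipschitz gradient. Indeed, the concave term $-2A\lambda^{2q}\delta_j^2\,\Theta\circ\zeta_q$ in $Q_{q,j}$ is absorbed by $\Psi$, because $\delta_j\le1$. Thus $h+\frac{\rho_0}2\|s\|^2$ is convex for an absolute constant $\rho_0\ge1$. We take $\rho_0$ at least as large as the Lipschitz constant of $\nabla f$.

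Let $g\in\partial h(w,s)$. Put $\gamma=\|\nabla f(s)\|$ and $s'=s-\nabla f(s)/(2\rho_0)$. By Lemma 4.3,

$$f(s')\le f(s)-\frac{3\gamma^2}{8\rho_0},\qquad\|s'-s^*\|\le C\sqrt T\,\gamma .$$

If $s'$ belongs to some $\Omega_{q,j}$, choose $w'$ with $\zeta_q(w')=\sigma_{q,j}$. Otherwise choose $w'=0$. In both cases $h(w',s')=\Psi(w')+f(s')$.

In the first case, $\|w'\|=\lambda^q/T^2$, and only the scales $q'>q$ contribute to the series in $\Psi(w')$. Their sum is at most $2A\sum_{q'>q}\lambda^{q'+q}\le4A\lambda^{2q+1}$. By (17), $\lambda^q\le CT^{5/8}\gamma$. So in both cases

$$\|w'\|^2+\Psi(w')\le CT^{-3/4}\gamma^2 .$$

The subgradient inequality for $h+\frac{\rho_0}2\|s\|^2$, together with $h(w,s)\ge\frac12\|w\|^2+f(s)$, gives

$$\Psi(w')+f(s')\ \ge\ \tfrac12\|w\|^2+f(s)-\|g\|\big(\|w\|+\|w'\|+\|s'-s\|\big)-\frac{\gamma^2}{8\rho_0}.$$

For large $T$ this implies

$$\tfrac12\|w\|^2+\frac{\gamma^2}{8\rho_0}\le C\|g\|\,(\|w\|+\gamma).$$

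Hence $\|w\|+\gamma\le C\|g\|$, and the error bound follows from Lemma 4.3. It shows that no point other than $x^*$ is critical. Since $h$ has a minimizer, $x^*$ is critical. ∎

### 4.4. What the oracle discloses.

At a query $(w,s)$, the oracle selects the piece $\Psi+f+Q_{q,j}$ if $Q_{q,j}(w,s)>0$. If there is no such pair $(q,j)$, it selects $\Psi+f$. It returns a subgradient of the selected piece. This is a subgradient of $h$, because the piece is a $\rho_0$-w.c. minorant of $h$ that is exact at the query.

The convex functions $\Psi$ and $\Psi-2A\lambda^{2q}\delta_j^2\,\Theta\circ\zeta_q$ do not depend on the frames or the signs. For them we use fixed measurable selections of subgradients.

It remains to treat $\|\zeta-\sigma\|_\infty$. To *scan* $\sigma$ at $\zeta$ means to inspect the signs $\sigma_i$ in order of nonincreasing $|\zeta_i|$, with ties broken by index. The scan ends at the first *mismatch*, that is, the first $i$ with $\sigma_i\zeta_i\le0$. If there is a mismatch at $i$, then

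$$\|\zeta-\sigma\|_\infty=\max\{\|\zeta\|_\infty-1,\ 1-\sigma_i\zeta_i\}.$$

Both functions on the right are convex minorants of $\|\cdot-\sigma\|_\infty$. The oracle uses a subgradient of the larger one, chosen by a fixed rule. The value and this subgradient then depend only on $\zeta$ and the inspected signs. If there is no mismatch, any fixed selection is used.

**Lemma 4.5.** *(i) If $s\notin\mathcal B_q$, the answer at $(w,s)$ is determined by the query and by the frames and signs of the scales below $q$.*

*(ii) Suppose $s\in\mathcal B_q$, $\ 1\le j\le J$, and*

$$|b_{q,i}(v_q(s))|<1\qquad\text{for all }i\ge j.\tag{20}$$

*Then $s\notin\mathcal B_{q+1}$. If the scan of $\sigma_{q,j}$ at $\zeta_q(w)$ finds a mismatch, the answer is determined by the query, the data of the scales below $q$, the pairs $(u_{q,i},\sigma_{q,i})_{i<j}$, and the inspected signs. If it finds none, the answer is determined by these data together with $u_{q,j}$.*

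*Proof.* In case (i), the terms of $f$ from scales $q'\ge q$ vanish near $s$, and the corresponding $Q_{q',j}$ are negative.

For (ii), omit the subscript $q$ and let $v=v_q(s)$. Since $b_J(v)<1$, Lemma 4.2(i) and (16) give $s\notin\mathcal B_{q+1}$. So the scales above $q$ play no role.

Near $v$ we have $\xi(b_i)=0$ for all $i\ge j$. By (14), $v\notin\Omega_i$ for $i>j$, so these indices play no role either. This proves the last assertion, because a scan without mismatch inspects all of $\sigma_j$.

Suppose there is a mismatch. The function $E_j$ does not involve $u_j$, and $\omega_j=\chi(E_j)$ near $v$. So $u_j$ can enter the answer only through $\pi_j$.

- If $E_j(v)>1$, then $\pi_j$ vanishes near $v$.
- If $E_j(v)\le1$, then $\omega_j(v)=1$, and (18) gives $Q_{q,j}>0$. The oracle selects $\Psi+f+Q_{q,j}$, in which $\pi_j$ cancels.

In both cases $\sigma_j$ enters only through the inspected signs. ∎

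### 4.5. Proof of Theorem 4.1.

Choose all frames and sign vectors independently and uniformly at random. After conditioning on its seed, we may assume that the algorithm is deterministic.

Let $\mathcal F_q$ be the $\sigma$-field generated by the data of the scales below $q$. Let $\tau_q$ be the index of the first query whose $s$-component lies in $\mathcal B_q$, with $\tau_q=\infty$ if there is none. The sequence $\tau_q$ is nondecreasing. By Lemma 4.5(i), $\tau_q$ and the queries up to that index are $\mathcal F_q$-measurable.

Put $k_*=\lfloor JP/8\rfloor$. We claim that

$$\mathbb P(\tau_{q+1}\ge\tau_q+k_*\mid\mathcal F_q)\ge\tfrac12\qquad\text{on }\{\tau_q<\infty\}.\tag{21}$$

*A simulated run.* Condition on $\mathcal F_q$. Starting with query $\tau_q$, run the algorithm for $k_*$ queries against a simulated oracle. This oracle keeps a counter $j$, initially $1$, and has disclosed $(u_{q,i},\sigma_{q,i})_{i<j}$.

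- At a query with $s\notin\mathcal B_q$, it gives the true answer.
- At a query with $s\in\mathcal B_q$, it scans $\sigma_{q,j}$ and discloses the inspected signs. If there is no mismatch, it also discloses $u_{q,j}$. It answers by a fixed function of the query and the disclosed data that equals the true answer whenever (20) holds. Such a function exists by Lemma 4.5(ii). If there was no mismatch, it then increases $j$ by one.

The simulation stops early if the counter reaches $J+1$.

In this run, each query is a function of the data disclosed before it. Given those data, the uninspected signs are independent and uniform. Each $u_{q,i}$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $D/2$.

*The directions stay hidden.* For $u$ uniform on the unit sphere of $\mathbb R^n$ and a unit vector $e_1$, one has $\mathbb P(|\langle u,e_1\rangle|\ge t)\le2e^{-nt^2/2}$ [Bal97, Lemma 2.2]. Queries in $\mathcal B_q$ have $\|v_q(s)\|\le4R$. So the probability that (20) fails at some query in $\mathcal B_q$ is at most

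$$2k_*J\exp\Big(-\frac{D\delta_J^2}{64R^2}\Big)\le2N^3\exp(-cN^{1/6})\le\frac14 .$$

Here we used $\delta_J^2/R^2\ge cT^{-5/4}$ and $N\ge T^{3/2}$, with $T$ large.

*The signs are found slowly.* Each newly inspected sign is a mismatch with conditional probability at least $1/2$. A scan therefore inspects at most two new signs in expectation. The counter reaches $J+1$ only after all $JP$ signs have been inspected. By Markov's inequality, this has probability at most $2k_*/(JP)\le1/4$.

Outside these two events, the simulated and true runs coincide for all $k_*$ queries. By Lemma 4.5(ii), none of these queries lies in $\mathcal B_{q+1}$. This proves (21).

*The asymptotic rate.* The event $\{\tau_q=\infty\text{ or }\tau_{q+1}\ge\tau_q+k_*\}$ belongs to $\mathcal F_{q+1}$. Given $\mathcal F_q$, it has probability at least $1/2$. Azuma's inequality and the Borel–Cantelli lemma show that, almost surely, $\tau_q\ge qk_*/3$ for all large $q$.

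For large $k$ and $q=\lfloor3k/k_*\rfloor+1$, we then have $\tau_q>k$. Consequently $\|y_k-x^*\|\ge3R\lambda^q$. Since $k_*\ge cNT\log T$,

$$\liminf_{k\to\infty}\|y_k-x^*\|^{2/k}\ge\lambda^{6/k_*}\ge\exp\Big(-\frac C{NT}\Big).\tag{22}$$

*Scaling.* We may assume $C_3\rho_0\ge1$. Given $\rho$ and $\ell$, take $T=(\rho\ell/(C_3\rho_0))^2$. This $T$ is large if $C_0$ is large, and $N\ge(\rho\ell)^3\ge T^{3/2}$. Multiply $h$ and its oracle by $\rho/\rho_0$. Proposition 4.4 then gives (i), and (22) gives the bound on distances in (ii).

For function values, fix $x$ and let $z$ minimize $h+\rho\|\cdot-x\|^2$. Since $2\rho(x-z)\in\partial h(z)$, item (i) gives $\|x-x^*\|\le(1+2\rho\ell)\|x-z\|$. Therefore

$$h(x)-h(x^*)\ge h(x)-h(z)\ge\rho\|x-z\|^2\ge\frac{\rho}{(1+2\rho\ell)^2}\|x-x^*\|^2 .$$

The constant factor disappears when $k$-th roots are taken, and (ii) follows. ∎

**Concluding remarks.** For level-bounded weakly convex functions satisfying (EB) and (SEP), with $\rho$ known and an interior starting point, the descent pattern of [AAS24] can be implemented so that it converges linearly in oracle calls. When $\rho\ell\ge C_0$ and $N\ge(\rho\ell)^3$, Theorems 3.2 and 4.1 identify the best worst-case factor per call as $\exp(-\Theta(1/(N(\rho\ell)^2)))$.

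We do not determine the optimal factor outside that range, and we do not claim that the sublinear rates of Theorem 3.1(ii) are optimal. The bounds concern oracle calls only. Algorithm 1 stores all its cuts, and the arithmetic cost of its centers is not counted.
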